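# Belief functions and system P: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Saffiotti and Smets showed that epsilon-belief functions draw from a finite base of propositional defaults exactly the conclusions that are derivable in system **P**. We prove this theorem from the definitions, without a representation theorem or Adams' completeness theorem. A countermodel is built by induction on the number of defaults, each step removing one default and adding one world. The base may be inconsistent, under the usual convention that a default holds when its antecedent has plausibility zero. We also deduce that their system LCD contains **P**, and does so strictly for some bases.

## 1. Introduction

A default rule, such as "birds fly", states what holds in all but exceptional cases. The consequences of a set of defaults can be described by inference rules, the standard choice being system **P** (Kraus, Lehmann and Magidor, 1990). They can also be described by a model of uncertainty in which exceptions have negligible weight. Benferhat, Saffiotti and Smets (1995; 2000) use for this purpose belief functions whose masses tend to 0 or to 1. The theorem on which their approach rests (Theorem 1 of the 1995 paper) says that the two descriptions agree. It has two parts.

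- *Soundness*: a default that **P** derives from a finite base holds in every epsilon-belief function that satisfies the base.
- *Completeness*: any other default fails in some epsilon-belief function that satisfies the base.

The original proof obtains soundness through a preference order on worlds. For completeness, it quotes the equivalence between **P** and probabilistic ε-semantics (Adams, 1975; Lehmann and Magidor, 1992), and the difficulty lies in that quoted result. Its standard proofs go through the representation of preferential relations by ordered models, or through a theory of probabilistic consistency (Adams, 1975; Goldszmidt and Pearl, 1989).

We give a proof that needs neither. Its ingredients, quasi-conjunction and geometrically decreasing weights, come from Adams. The simplification is to run the induction on *non-derivability* itself. A default that cannot be derived from a base cannot be derived from a smaller one. So we may drop a rule, take a countermodel for the remaining rules, and repair it with a single world.

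Section 2 fixes the notation, and section 3 contains the whole proof. Section 4 shows that plausibilities can be required to be positive whenever the base has such a model. Section 5 deduces the comparison between **P** and LCD (Theorem 3 of the 1995 paper). Section 6 compares the argument with earlier ones. We do not treat the results of that paper on system Z and other systems.

## 2. Background

We work in a classical propositional language with a finite set $\Omega$ of worlds, and write $[\alpha]$ for the set of models of a formula $\alpha$. A *default* is a pair of formulae, written $\alpha\to\beta$. A *base* is a finite multiset $\Delta=\{d_1,\dots,d_n\}$ of defaults $d_i=\alpha_i\to\beta_i$, with $n\ge 0$. We put $\phi_i=\neg\alpha_i\vee\beta_i$.

### 2.1. System P

We write $\alpha\mathrel{|\!\sim}_P\beta$ when $\alpha\to\beta$ can be derived from $\Delta$ by the following rules.

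- *Reflexivity* (Ref): infer $\alpha\to\alpha$.
- *Left logical equivalence* (LLE): from $\alpha\to\gamma$ infer $\beta\to\gamma$, if $[\alpha]=[\beta]$.
- *Right weakening* (RW): from $\alpha\to\beta$ infer $\alpha\to\gamma$, if $[\beta]\subseteq[\gamma]$.
- *And*: from $\alpha\to\beta$ and $\alpha\to\gamma$ infer $\alpha\to\beta\wedge\gamma$.
- *Or*: from $\alpha\to\gamma$ and $\beta\to\gamma$ infer $\alpha\vee\beta\to\gamma$.
- *Cautious monotonicity* (CM): from $\alpha\to\beta$ and $\alpha\to\gamma$ infer $\alpha\wedge\beta\to\gamma$.

### 2.2. Belief functions and conditioning

A *mass assignment* is a map $m:2^\Omega\to[0,1]$ whose values sum to 1, with $m(\emptyset)=0$. The sets of positive mass are its *focal elements*. Its belief and plausibility functions are

$$bel(A)=\sum_{B\subseteq A}m(B),\qquad pl(A)=\sum_{B\cap A\neq\emptyset}m(B)=1-bel(A^c).$$

The second sum shows that $pl$ is monotone, that $pl(A\cup B)\le pl(A)+pl(B)$, and that $pl$ depends linearly on $m$. We abbreviate $pl([\alpha])$ to $pl(\alpha)$, and likewise for $bel$. Dempster's conditioning is given by

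$$bel(\beta\mid\alpha)=\frac{bel(\beta\vee\neg\alpha)-bel(\neg\alpha)}{1-bel(\neg\alpha)}=1-\frac{pl(\alpha\wedge\neg\beta)}{pl(\alpha)}.$$

When $pl(\alpha)=0$ we set $bel(\beta\mid\alpha)=1$, as is usual in ε-semantics (see Friedman and Halpern, 2001). The 1995 paper leaves this case implicit. Some convention is needed, because Ref applies even to a contradictory $\alpha$. We return to this point in section 4.

We call $u(\alpha\to\beta)=1-bel(\beta\mid\alpha)$ the *uncertainty* of the default. In all cases, it is the least $u\ge0$ such that

$$pl(\alpha\wedge\neg\beta)\le u\cdot pl(\alpha).$$

## 3. Epsilon-belief functions and system P

We first recall the semantics of Benferhat et al. (1995), in which an infinitesimal is a quantity that tends to 0.

**Definition 1.** An *epsilon-mass assignment* is a family of mass assignments, indexed by a parameter $\varepsilon$ that tends to 0, in which the mass of each set tends to 0 or to 1. The parameter may be a number or a vector, whose components may be tied by constraints. The corresponding family of belief functions is an *epsilon-belief function* (ε-bf).

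**Definition 2.** An ε-bf *satisfies* $\alpha\to\beta$ if $bel(\beta\mid\alpha)$ tends to 1, that is, if $u(\alpha\to\beta)$ tends to 0. It is a *model* of $\Delta$ if it satisfies every $d_i$. The resulting consequence relation is

**(BF)** $\quad\alpha\mathrel{|\!\sim}_{bf}\beta$ iff every model of $\Delta$ satisfies $\alpha\to\beta$.

Soundness follows from estimates that are familiar for probabilities (Adams, 1975). They use only monotonicity and subadditivity, so they apply to $pl$.

**Lemma 1.** The set of defaults satisfied by an ε-bf is closed under the rules of **P**.

*Proof.* The conclusion of Ref has uncertainty 0, LLE preserves uncertainty, and RW does not increase it. For each of the other rules, let $s$ and $t$ be the uncertainties of its first and second premise, both tending to 0. For And and Or,

$$pl(\alpha\wedge\neg(\beta\wedge\gamma))\le pl(\alpha\wedge\neg\beta)+pl(\alpha\wedge\neg\gamma)\le(s+t)\,pl(\alpha),$$

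$$pl((\alpha\vee\beta)\wedge\neg\gamma)\le pl(\alpha\wedge\neg\gamma)+pl(\beta\wedge\neg\gamma)\le(s+t)\,pl(\alpha\vee\beta).$$

For CM, we have $pl(\alpha\wedge\beta)\ge pl(\alpha)-pl(\alpha\wedge\neg\beta)\ge(1-s)\,pl(\alpha)$. Hence, once $s<1$,

$$pl(\alpha\wedge\beta\wedge\neg\gamma)\le t\,pl(\alpha)\le\frac{t}{1-s}\,pl(\alpha\wedge\beta).$$

In each case the uncertainty of the conclusion tends to 0. ∎

For completeness, we use the rules of **P** only to find one world.

**Lemma 2.** If $\alpha\to\beta$ is not derivable from $\Delta$, then some world satisfies $\chi=\alpha\vee\alpha_1\vee\dots\vee\alpha_n$ and every $\phi_i$, but not $\alpha\wedge\beta$.

*Proof.* For each $i$, RW gives $\alpha_i\to\phi_i$, while Ref and RW give $\chi\wedge\neg\alpha_i\to\phi_i$. The disjunction of these two antecedents is equivalent to $\chi$, so Or and LLE give $\chi\to\phi_i$. By Ref and And, we derive

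$$\chi\to\chi\wedge\phi_1\wedge\dots\wedge\phi_n.$$

If the required world did not exist, this consequent would imply $\alpha\wedge\beta$. Then RW would give $\chi\to\alpha$ and $\chi\to\beta$, CM would give $\chi\wedge\alpha\to\beta$, and LLE would give $\alpha\to\beta$. ∎

This world either refutes $\alpha\to\beta$ outright, or lets us drop one default from the base.

**Lemma 3.** If $\alpha\to\beta$ is not derivable from $\Delta$, then there is an ε-bf with a single parameter $\varepsilon\in(0,1)$ such that $u(\alpha\to\beta)=1$ and $u(d_i)\le\varepsilon$ for every $i$.

*Proof.* We use induction on $n$. Let $\omega$ be the world given by Lemma 2, and let $m_\omega$ put mass 1 on $\{\omega\}$. Note that $\omega$ satisfies none of the formulae $\alpha_i\wedge\neg\beta_i$.

If $\omega\models\alpha$, as must happen when $n=0$, then $\omega\models\alpha\wedge\neg\beta$, and $m_\omega$ has the required properties.

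Otherwise $\omega\models\alpha_j$ for some $j$. The default $\alpha\to\beta$ is still not derivable after $d_j$ is removed from $\Delta$. Let $m'$ be the assignment given by induction for this smaller base, with plausibility $pl'$, and put

$$m=(1-\varepsilon)\,m_\omega+\varepsilon\,m'.$$

This is an epsilon-mass assignment, since $m(\{\omega\})\ge1-\varepsilon$. For any formula $\gamma$,

$$pl(\gamma)=\begin{cases}\varepsilon\,pl'(\gamma)&\text{if }\omega\not\models\gamma,\\ 1-\varepsilon+\varepsilon\,pl'(\gamma)&\text{if }\omega\models\gamma.\end{cases}$$

There are three things to check.

- Since $\omega\not\models\alpha$, the plausibilities of $\alpha$ and of $\alpha\wedge\neg\beta$ are both multiplied by $\varepsilon$. So $u(\alpha\to\beta)$ remains 1.
- For $i\ne j$, we have $pl(\alpha_i\wedge\neg\beta_i)=\varepsilon\,pl'(\alpha_i\wedge\neg\beta_i)$ and $pl(\alpha_i)\ge\varepsilon\,pl'(\alpha_i)$. So $u(d_i)$ does not increase.
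- Since $\omega\models\alpha_j$, the number $pl(\alpha_j)$ is a weighted mean of $pl'(\alpha_j)$ and 1. So $pl(\alpha_j\wedge\neg\beta_j)\le\varepsilon\,pl'(\alpha_j)\le\varepsilon\,pl(\alpha_j)$, which gives $u(d_j)\le\varepsilon$. ∎

**Example 1.** Take $\Delta=\{b\to f\}$ ("birds fly") and the query $b\wedge r\to f$ ("red birds fly"). The world $b\wedge f\wedge\neg r$ has the properties listed in Lemma 2. It does not satisfy $b\wedge r$, so we drop $b\to f$. For the empty base we find the world $b\wedge\neg f\wedge r$, and stop. These two worlds receive masses $1-\varepsilon$ and $\varepsilon$. Then $u(b\to f)=\varepsilon$ and $u(b\wedge r\to f)=1$, so by Lemma 1 the query is indeed not derivable. ∎

We now have both halves of the theorem.

**Theorem 1.** For every finite base $\Delta$ and all formulae $\alpha$ and $\beta$, with the convention of section 2.2, $\alpha\mathrel{|\!\sim}_{bf}\beta$ iff $\alpha\mathrel{|\!\sim}_P\beta$.

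*Proof.* If $\alpha\to\beta$ is derivable, every model of $\Delta$ satisfies it by Lemma 1. If it is not, Lemma 3 gives a model of $\Delta$ that does not satisfy it. ∎

## 4. Entailment based on positive plausibilities

One may prefer to admit only models that give positive plausibility to the antecedents of $\Delta$, or to all worlds. In the latter case, the convention of section 2.2 is never used for a satisfiable antecedent. Neither restriction changes the consequences, as long as some model remains.

**Proposition 1.** Let $\mathcal F$ be a family of subsets of $\Omega$. Call an ε-bf *positive* if $pl(A)>0$ for all $A\in\mathcal F$ and all values of the parameter. If $\Delta$ has a positive model, then $\alpha\mathrel{|\!\sim}_P\beta$ iff every positive model of $\Delta$ satisfies $\alpha\to\beta$.

*Proof.* Lemma 1 gives one direction. For the other, suppose that $\alpha\to\beta$ is not derivable. Take $m$ from Lemma 3, so that $pl(\alpha\wedge\neg\beta)=pl(\alpha)>0$, and let $m^*$ be the assignment of a positive model. Put

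$$\hat m=(1-\eta)\,m+\eta\,m^*,\qquad \eta=\varepsilon\,pl(\alpha),$$

and let the parameters of $m$ and $m^*$ tend to 0 jointly. Since $0<\eta\le\varepsilon$, this defines a positive ε-bf. By linearity of plausibility, the uncertainty of $d_i$ under $\hat m$ is at most the larger of its uncertainties under $m$ and $m^*$. Hence $\hat m$ gives a model of $\Delta$.

Under $\hat m$, the plausibility of $\alpha\wedge\neg\beta$ is at least $(1-\varepsilon)\,pl(\alpha)$, and that of $\alpha$ is at most $(1+\varepsilon)\,pl(\alpha)$. So the uncertainty of $\alpha\to\beta$ tends to 1. ∎

## 5. Entailment based on combined defaults

In the system LCD of Benferhat et al. (1995), each $d_i$ is represented by an assignment $m_i$ that puts mass $1-\varepsilon_i$ on $[\phi_i]$ and the rest on $\Omega$. These are combined by Dempster's rule: the mass of a non-empty set $A$ is proportional to the sum of the products $m_1(A_1)\cdots m_n(A_n)$ with $A_1\cap\dots\cap A_n=A$. Let $w(\omega)$ be the product of the $\varepsilon_i$ for which $\omega\not\models\phi_i$. The parameters are required to satisfy, for each $i$,

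$$(C_i)\qquad\frac{\max\{w(\omega):\omega\models\alpha_i\wedge\neg\beta_i\}}{\max\{w(\omega):\omega\models\alpha_i\wedge\beta_i\}}\longrightarrow0,$$

where an empty maximum in the numerator is 0. A least-commitment principle then imposes further relations between the $\varepsilon_i$, whose form we do not need. We write $\alpha\mathrel{|\!\sim}_{lcd}\beta$ when all the resulting ε-bf's satisfy $\alpha\to\beta$.

**Example 2.** For $\Delta=\{b\to f\}$ there is one parameter, and the only constraint is that it tends to 0. We have $pl(b\wedge r)=1$ and $pl(b\wedge r\wedge\neg f)=\varepsilon_1$. Hence $b\wedge r\mathrel{|\!\sim}_{lcd}f$. ∎

**Theorem 2.** For every finite base, $\alpha\mathrel{|\!\sim}_P\beta$ implies $\alpha\mathrel{|\!\sim}_{lcd}\beta$. The converse fails for some bases.

*Proof.* A world lies in $A_1\cap\dots\cap A_n$ iff it lies in each $A_i$. So its combined plausibility is proportional to the product of its plausibilities under the $m_i$, which is $w(\omega)$. By monotonicity and subadditivity, $pl(A)$ lies between $\max_{\omega\in A}pl(\{\omega\})$ and $|\Omega|$ times this maximum. Hence $u(d_i)$ is at most $|\Omega|$ times the ratio in $(C_i)$. Every ε-bf used by LCD is therefore a model of $\Delta$, and Lemma 1 applies. Examples 1 and 2 refute the converse. ∎

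## 6. Analysis of the proof

We compare Lemmas 2 and 3 with three earlier routes to completeness.

The first is the one cited by Benferhat et al. (1995). Lehmann and Magidor (1992) relate **P** to Adams' semantics through ordered models. Their Lemma 8 gives a linearly ordered countermodel in which only the last state satisfies $\alpha$, and unwinding our induction gives a model of the same shape. They start, however, from the failure of preferential entailment, and connect this with derivability by the representation theorem of Kraus et al. (1990). Here the single derivation in Lemma 2 replaces that theorem and its canonical model.

The second is due to Friedman and Halpern (2001). They show that **P** is complete for every class of qualitative plausibility structures that meets a richness condition. This is much more general than Theorem 1. To use it, one needs its proof as well as a translation of ε-bf's into such structures.

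The third is the closest to ours. It goes back to Adams (1975), and is developed by Goldszmidt and Pearl (1989), Dubois and Prade (1994), and Gilio and Sanfilippo (2013). As a route to completeness it has four stages:

1. Characterize probabilistic consistency by a condition on all sub-bases.
2. Reduce entailment to the inconsistency of $\Delta\cup\{\alpha\to\neg\beta\}$.
3. Extract a sub-base whose quasi-conjunction implies the conclusion in a three-valued sense, treating separately the case where $\alpha$ implies $\beta$.
4. Turn this implication into a derivation.

We owe our ingredients to this line of work. The default displayed in Lemma 2 is essentially Adams' quasi-conjunction of $\Delta$ and $\alpha\to\alpha$. The worlds of that lemma correspond to the three kinds of constituent in Gilio and Sanfilippo's proof of their Theorem 6. Goldszmidt and Pearl's consistency test removes one rule at a time, and their Theorem 1, following Adams, uses the weights $1-\varepsilon,\ \varepsilon(1-\varepsilon),\dots,\varepsilon^k$ that our mixtures produce.

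Our contribution is the arrangement of the argument. With non-derivability as the induction hypothesis, there is no notion of consistency to characterize, no negated conclusion, no sub-base to extract, and no three-valued implication. The weights are checked for one mixture rather than along a sequence of nested sub-bases. Inconsistent bases also need no separate treatment, whereas the entailment criteria of Goldszmidt and Pearl and of Gilio and Sanfilippo assume a consistent base.

## 7. Conclusions

For finite propositional bases, the equivalence between bf-consequence and system **P** follows from three estimates, one derivation and one induction. The countermodel is a probability distribution on at most $n+1$ worlds, with masses that are polynomials in one parameter. Lemma 1, on the other hand, uses no assumption on the masses. Theorem 1 therefore holds, with the same proof and the same convention, for any class of parametrized belief functions that contains these countermodels. In particular, it holds for parametrized probabilities, so the probabilistic completeness theorem quoted in the original proof comes out as a consequence.
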